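\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\title{Linearly Convergent Duality Certificates for $k$-sparse GLMs:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of the Fenchel duality gaps used to certify sparse generalized linear models (GLMs).
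The main theorem of Liu, Lodi and Shafiee (2026) states that restarting a sublinear proximal method at a fixed interval makes this gap decrease geometrically. Its proof rests on quadratic decay of the dual objective.
We give a self-contained, one-page proof of linear convergence that needs neither dual curvature nor strict convexity of the loss.
We also show that the theorem cannot be proved exactly as printed: on a two-variable sparse regression problem, quadratic decay fails and no restart interval works for all initial points.
Our proof gives the stated inequality for an interval that depends on the initial gap, and for a uniform interval after a logarithmic delay, which is unavoidable.
It gives the original interval whenever the constants defining that interval exist.
The claimed iteration complexities remain valid, with a smaller condition number.
\end{abstract}

\section{Introduction}

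Branch-and-bound (BnB) certifies a sparse generalized linear model (GLM) by bounding the objective from below at each node of a search tree.
Strong bounds come from the perspective relaxation \citep{GL10}, which can be written as the minimization of a composite function $\Phi(\beta)=F(X\beta)+G(\beta)$.
A first-order method solves this relaxation only approximately.
To prune safely, one evaluates the Fenchel dual objective $\Psi$ at $\zeta(\beta):=-\nabla F(X\beta)$, so the quantity that has to converge quickly is the gap $\Phi(\beta)-\Psi(\zeta(\beta))$.

\citet{LLS26} study this gap under restarts.
Let $\Delta_s$ be its value after $s$ epochs.
Their main result, Theorem~3.12, assigns to each $\eta>1$ an epoch length, independent of the initial point, for which
\begin{equation}\label{eq:goal}
  \Delta_s\le\eta^{-s}\Delta_0 .
\end{equation}
The argument passes through two lemmas on conjugates of firmly convex functions and a quadratic decay property of $\Psi$.
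These lead to constants $\kappa,\sigma>0$, which enter the epoch length and satisfy
\begin{equation}\label{eq:kappa}
  \Psi^\star-\Psi(\zeta(\beta))\le\frac{\kappa}{\sigma}\big(\Phi(\beta)-\Phi^\star\big)
\end{equation}
on a compact set containing the iterates, where stars mark optimal values.
The dual analysis accounts for most of these steps, which raises the following question.

\begin{tcolorbox}[colback=blue!5!white,colframe=gray!75!black,title=Central Research Question]
\emph{Is there a direct proof that restarts make the duality gap converge linearly, with no analysis of the curvature of the dual objective?}
\end{tcolorbox}

There is, but the theorem needs a correction.
\textbf{As printed it is false, so we do not prove it verbatim.}
Constants satisfying \eqref{eq:kappa} need not exist, and \eqref{eq:goal} can fail for every epoch length that is chosen independently of the initial point.
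Our contributions are as follows.
\begin{enumerate}[label=$\diamond$]
  \item \emph{A Short Proof:} We bound all primal and dual errors by a single residual. The primal bound is checked at the vertices of finitely many polytopes, and the dual bounds take one line of Lipschitz estimates. Appendix~\ref{app:main} contains the whole argument.
  \item \emph{The Corrected Restart Theorem:} Under a subset of the original hypotheses, we prove \eqref{eq:goal} for all $s$ with an epoch length depending on $\Delta_0$, and for all but logarithmically many $s$ with a uniform length. Whenever \eqref{eq:kappa} holds, we recover the original statement with its original constants (Theorem~\ref{thm:restart}).
  \item \emph{Sharpness:} An explicit sparse regression problem shows that the correction is necessary (Proposition~\ref{prop:example}). We also determine exactly when dual quadratic decay holds (Proposition~\ref{prop:decay}).
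\end{enumerate}

\noindent\textbf{\emph{Relation to \citet{LLS26}.}}
The setting and the target inequality are theirs, and we use none of their results.
The correction concerns convergence rates only.
Their lower bounds are valid by weak duality, so the optimality certificates they report are unaffected.

\subsection{Related Works}

\paragraph{Quadratic Growth.}
Error bounds for $F(X\cdot)+G$ are due to \citet{ZS17} and \citet[Section~4]{DL18}, among others.
From the latter we take firm convexity and the splitting of the primal error into two tilted functions.
They conclude by invoking linear regularity, which for polyhedra is the bound of \citet{H52}.
Our polyhedra are bounded, so we prove the case we need by the standard device of testing a convex inequality at vertices.

\paragraph{Restart Schemes.}
Restarting under a growth condition goes back to \citet{NN85}.
Our contraction of the primal error over one epoch is the usual one; see \citet{NNG19} and \citet{FQ19}.
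The latter also handle an unknown growth constant by lengthening the epoch after a failed test, an idea we borrow in Section~\ref{sec:practice}.

\paragraph{Primal--Dual Certificates.}
Square-root bounds on the gap in terms of the primal error appear in \citet[Theorem~2]{LJ15} and \citet{DFTJ16}, who use them to transfer linear rates to the gap.
For globally smooth $F$ and bounded $\dom G$, one can therefore assemble a linear rate from their work, the growth theorem and a restart bound.
This is the shortest earlier route that we know.
Ours needs neither restriction, imports no error bound, and replaces their descent-lemma estimate of the gap by the Lipschitz continuity of $\Psi$.

\section{Preliminaries and Problem Formulation}

This section fixes notation, states the problem, and lists the textbook facts that the proofs use.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\dist$ for Euclidean distance, and $\inter$ for the interior.
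The domain, conjugate and subdifferential of $h$ are $\dom h$, $h^*$ and $\partial h$.
The vector $|\beta|$ has entries $|\beta_j|$, and $\mathbf 1$ is the vector of ones.
A polytope is a bounded polyhedron, and so is the convex hull of its finitely many vertices.

\subsection{Composite Problems and Perspective Relaxations}
For $X\in\R^{n\times p}$ and proper closed convex functions $F$ and $G$, let
\[
  \Phi(\beta):=F(X\beta)+G(\beta),\qquad \Psi(\zeta):=-F^*(-\zeta)-G^*(X^\top\zeta).
\]
Put $\Phi^\star:=\inf\Phi$ and $\Psi^\star:=\sup\Psi$, and let $\cB^\star$ be the set of minimizers of $\Phi$.
The strictly feasible dual points form the open set
\[
  \Omega:=\{\zeta:\ -\zeta\in\inter\dom F^*,\ X^\top\zeta\in\inter\dom G^*\}.
\]
In the perspective relaxation of a $k$-sparse GLM, $F$ is the loss and, for parameters $\lambda_2,M>0$,
\begin{equation}\label{eq:persp}
  G(\beta)=\inf_{z\in[0,1]^p}\Big\{\lambda_2\sum_{j}\beta_j^2/z_j\ :\ \mathbf 1^\top z\le k,\ |\beta|\le Mz\Big\},
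\end{equation}
with $0/0:=0$. Below the root of the BnB tree, some $z_j$ are fixed at $0$ or $1$.

\subsection{Convex Analysis Background}
Let $h$ be proper, closed and convex. We use three facts from \citet{R70}.
\begin{enumerate}[label=(C\arabic*)]
  \item We have $h(x)+h^*(\nu)-\nu^\top x\ge0$. Equality is equivalent to $\nu\in\partial h(x)$ and to $x\in\partial h^*(\nu)$ (Theorem~23.5).
  \item If $S\subset\inter\dom h$ is nonempty and compact, then $h$ is Lipschitz on $S$, and $\bigcup_{x\in S}\partial h(x)$ is nonempty and compact (Theorem~24.7).
  \item If $\Omega\ne\emptyset$, then $\Phi^\star=\Psi^\star$ and $\cB^\star\neq\emptyset$ (Corollary~31.2.1).
\end{enumerate}
Following \citet{DL18}, we call $h$ \emph{firmly convex relative to $\nu$} if each compact set $S$ admits $a>0$ with
\[
  h(x)+h^*(\nu)-\nu^\top x\ \ge\ a\dist^2\big(x,\partial h^*(\nu)\big)\qquad\forall x\in S.
\]

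\section{A Direct Route to Linear Convergence}

We treat general $F$ and $G$, subject to two assumptions.

\begin{assumption}\label{as:basic}
The function $F:\R^n\to\R$ is convex with locally Lipschitz gradient, $G$ is proper, closed and convex, and $\Psi$ has a maximizer $\zeta^\star\in\Omega$.
\end{assumption}

\begin{assumption}\label{as:firm}
Firm convexity holds for $F$ relative to $-\zeta^\star$ and for $G$ relative to $X^\top\zeta^\star$.
The sets $\cP:=\partial G^*(X^\top\zeta^\star)$ and $\cQ:=\partial F^*(-\zeta^\star)$ are polyhedra.
\end{assumption}

With $\zeta(\beta)=-\nabla F(X\beta)$, define the primal error and the duality gap by
\[
  E(\beta):=\Phi(\beta)-\Phi^\star,\qquad \Delta(\beta):=\Phi(\beta)-\Psi(\zeta(\beta)).
\]
By (C3), $\Delta(\beta)=E(\beta)+\Psi^\star-\Psi(\zeta(\beta))\ge E(\beta)$.

\subsection{Primal--Dual Error Bounds}

The error bounds are stated on a region that will contain the iterates.

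\begin{assumption}\label{as:region}
The set $\cB$ is compact, $\cB^\star\subseteq\cB\subseteq\dom G$, and $\zeta(\cB)\subset\Omega$.
\end{assumption}

\begin{theorem}\label{thm:bounds}
Under Assumptions~\ref{as:basic}--\ref{as:region}, there are $\alpha,\sigma,C>0$ such that, for all $\beta\in\cB$,
\begin{equation}\label{eq:bounds}
  \frac\alpha2\dist^2(\beta,\cB^\star)\le E(\beta),\qquad
  \frac\sigma2\|\zeta(\beta)-\zeta^\star\|^2\le E(\beta),\qquad
  \Psi^\star-\Psi(\zeta(\beta))\le C\sqrt{E(\beta)}.
\end{equation}
For the first two inequalities, $\cB$ may be any compact set.
\end{theorem}

Appendix~\ref{app:bounds} gives the proof.
A point $\beta$ is optimal exactly when $\beta\in\cP$ and $X\beta\in\cQ$.
The residual in these two conditions is $O(\sqrt{E(\beta)})$ by firm convexity, and the two distances and the dual error are each at most a constant times that residual.

\subsection{Linear Convergence via Restarts}

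The solver enters only through its worst-case rate.

\begin{assumption}\label{as:solver}
There is a function $r\ge0$ such that, from any $\beta^0\in\cB$, the solver produces iterates $\beta^t\in\cB$ with $E(\beta^t)\le r(t)\dist^2(\beta^0,\cB^\star)$ for all $t\ge1$.
\end{assumption}

All four assumptions are among the hypotheses of the restart theorem of \citet{LLS26}; see their Assumptions~3.1, 3.4 and 3.10, and their Theorem~3.9, which supplies its constants.
We do not need their further assumption that $F$ is strictly convex.

An \emph{epoch} of length $T$ consists of $T$ iterations of the solver, started afresh from the current point.
Let $E_s$ and $\Delta_s$ be the primal error and the gap after $s$ epochs, from an initial point in $\cB$.
We take $\Delta_0>0$, since otherwise every iterate is optimal and every gap is zero by \eqref{eq:bounds}.

\begin{theorem}\label{thm:restart}
Under Assumptions~\ref{as:basic}--\ref{as:region} and \ref{as:solver}, let $\alpha,\sigma,C>0$ be any constants satisfying \eqref{eq:bounds}.
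Restart every $T$ iterations, and put
\[
  q:=2r(T)/\alpha,\qquad \Gamma:=1+C/\sqrt{\Delta_0}.
\]
If $q\le1$, then
\begin{equation}\label{eq:rate}
  E_s\le q^sE_0\quad\text{and}\quad\Delta_s\le\Gamma q^{s/2}\Delta_0\qquad\forall s\ge0.
\end{equation}
Moreover, for any $\eta>1$, the inequality $\Delta_s\le\eta^{-s}\Delta_0$ holds
\begin{enumerate}[label=(\roman*)]
  \item for all $s\ge0$, if $q\le(\eta\Gamma)^{-2}$;
  \item for all $s\ge\log_2\Gamma$, if $q\le(2\eta)^{-2}$;
  \item for all $s\ge0$, if some $\kappa>0$ satisfies \eqref{eq:kappa} on $\cB$ and $q\le\big(\eta(1+\kappa/\sigma)\big)^{-1}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:restart} gives the proof.
When $r(t)\to0$, each condition on $q$ holds for large $T$.
For decreasing $r$, part (iii) covers the epoch length of \citet{LLS26},
\[
  t_{\max}=\Big\lceil r^{-1}\Big(\frac{\alpha}{2\eta(1+\kappa/\sigma)}\Big)\Big\rceil,
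\]
so it is their theorem whenever their constants exist.
Part (i) reaches the same conclusion on every instance, with $\eta\Gamma^2$ in place of $1+\kappa/\sigma$.
If $q<1$, then \eqref{eq:bounds} and \eqref{eq:rate} also bound both objective errors, $\dist(\beta,\cB^\star)$ and $\|\zeta(\beta)-\zeta^\star\|$ by geometric sequences.
This extends to the iterates inside an epoch, whose primal errors are at most $2r(t)E_s/\alpha$.

Choosing $q\le1/4$ in \eqref{eq:rate} brings the gap down to $\epsilon<\Delta_0$ within $\lceil\log_2((\Delta_0+C\sqrt{\Delta_0})/\epsilon)\rceil$ epochs.
Table~\ref{tab} records the outcome for proximal gradient descent (PGD) and FISTA with step size $1/L$, when $F(X\cdot)$ has an $L$-Lipschitz gradient.
The rate functions are those of \citet[Theorems~3.1 and 4.4]{BT09}.
The condition number is $L/\alpha$, compared with $\kappa L/(\alpha\sigma)$ in \citet[Table~1]{LLS26}, because our dual constant $C$ appears only inside the logarithm.

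\begin{table}[htb]
\centering
\caption{Iterations sufficient for a gap of $\epsilon$. The epoch lengths do not depend on $\Delta_0$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Solver & $r(t)$ & Epoch length $T$ & Total iterations\\
\midrule
PGD & $L/(2t)$ & $\lceil4L/\alpha\rceil$ & $O\big((L/\alpha)\log(1/\epsilon)\big)$\\
FISTA & $2L/(t+1)^2$ & $\lceil4\sqrt{L/\alpha}\,\rceil$ & $O\big(\sqrt{L/\alpha}\,\log(1/\epsilon)\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Restart in Practice}\label{sec:practice}

The constant $\alpha$ is rarely known, but the observed gaps can be used to select the epoch length.

\begin{proposition}\label{prop:doubling}
Under the assumptions of Theorem~\ref{thm:restart}, suppose that $r(t)\to0$, and fix $\eta>1$.
Start with $T=1$, and double $T$ after each epoch $s$ with $\Delta_s>\eta^{-s}\Delta_0$.
Then $T$ is doubled finitely often. Hence the epoch length is eventually constant, and \eqref{eq:goal} holds for all large $s$.
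\end{proposition}

Appendix~\ref{app:doubling} gives the proof.
\citet{LLS26} implement a different rule, which ends an epoch once the gap has fallen by the factor $\eta$.
The next section shows that those epochs have no uniform length bound.
We do not settle whether that rule makes FISTA converge linearly.

\section{Sharpness for Sparse GLMs}

We now show that the differences between Theorem~\ref{thm:restart} and the printed statement are forced, even for perspective relaxations.
The proof of Theorem~\ref{thm:restart} does not depend on this section.

\subsection{A Two-Variable Counterexample}

\begin{proposition}\label{prop:example}
Let $X=\operatorname{diag}(1,2)$ and $F(w)=\frac12\|w-(3,3)\|^2$, and let $G$ be given by \eqref{eq:persp} with $k=1$, $M=3$ and $\lambda_2=\frac12$.
Take $\cB=\dom G$, and let the solver be PGD with step size $\frac14$.
Then our assumptions and those of \citet[Section~3]{LLS26} all hold.
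For $0<\delta\le\frac1{10}$, start at $\beta^0=(1+4\delta,1+\delta)$ and put $\tau_t:=\frac\delta2\big(\frac58\big)^{t-1}$. Then, for all $t\ge1$,
\[
  \Delta(\beta^0)=\tfrac{81}2\delta^2,\qquad E(\beta^t)=\tfrac{45}2\tau_t^2,\qquad \Delta(\beta^t)=9\tau_t+45\tau_t^2 .
\]
In particular, $\Delta(\beta^t)>\Delta(\beta^0)$ for $1\le t\le1+\log_{8/5}\frac1{9\delta}$.
\end{proposition}

Appendix~\ref{app:example} gives the proof.
PGD has no memory, so restarts do not change its iterates.
Thus for every epoch length there is an initial point with $\Delta_1>\Delta_0$.
This refutes Proposition~3.11 and Theorem~3.12 of \citet{LLS26} for any choice of constants depending only on the problem and $\cB$.
It also shows that the epoch length in part (i) must depend on the initial point, and that the delay in part (ii) has the optimal order $\log(1/\Delta_0)$ as $\Delta_0\to0$.
Finally, the dual error along these iterates is of order $\sqrt{E(\beta^t)}$.
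So the square root in \eqref{eq:bounds} is sharp, and \eqref{eq:kappa}, the second inequality of their Theorem~3.9, fails.

\subsection{When Does Dual Quadratic Decay Hold?}

The obstruction is a first-order term in the dual error, namely
\[
  \phi(u):=\max\{u^\top(Xv-w):\ v\in\cP,\ w\in\cQ\}.
\]

\begin{proposition}\label{prop:decay}
Under Assumptions~\ref{as:basic} and \ref{as:firm}, each compact $\cZ\subset\Omega$ admits $\kappa>0$ with
\begin{equation}\label{eq:expansion}
  0\le\Psi^\star-\Psi(\zeta)-\phi(\zeta-\zeta^\star)\le\frac\kappa2\|\zeta-\zeta^\star\|^2\qquad\forall\zeta\in\cZ.
\end{equation}
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
  \item $\Psi^\star-\Psi(\zeta)=O(\|\zeta-\zeta^\star\|^2)$ on each compact subset of $\Omega$ (quadratic decay);
  \item $\Psi$ is differentiable at $\zeta^\star$;
  \item $X\cP$ and $\cQ$ consist of the same single point.
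\end{enumerate}
They fail for a perspective relaxation that has an optimal pair $(\beta^\star,z^\star)$ with $z_i^\star,z_j^\star\in(0,1)$ and $\beta_i^\star\ne0$, where columns $i$ and $j$ of $X$ are linearly independent.
\end{proposition}

Appendix~\ref{app:decay} gives the proof.
The estimate \eqref{eq:expansion} is an instance of the classical duality between growth of a function and upper bounds on its conjugate \citep[Section~3.10]{Z02}.
Condition (a) and \eqref{eq:bounds} imply \eqref{eq:kappa}, so Theorem~\ref{thm:restart}(iii) applies whenever $\Psi$ is differentiable at $\zeta^\star$.
Lemma~3.7 of \citet{LLS26} and the dual half of their Theorem~3.5 would force this differentiability, which firm convexity does not provide.
In Proposition~\ref{prop:example}, for instance, $G^*$ equals $\frac12\|\cdot\|_\infty^2$ near $X^\top\zeta^\star=(2,2)$ and has a kink there.
By the last assertion of Proposition~\ref{prop:decay}, such kinks should be expected at the fractional nodes where BnB has to branch.

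\section{Conclusion}

Linear convergence of restarted duality certificates follows from primal quadratic growth and Lipschitz continuity of the dual objective.
This short argument supports the central claim of \citet{LLS26}, that safe lower bounds of accuracy $\epsilon$ cost $O(\log(1/\epsilon))$ first-order iterations.
Their stronger claim, a fixed contraction of the gap in every epoch from every initial point, holds when the dual objective is differentiable at its maximizer and is false in general.

\appendix

\section{Proof of the Main Result}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}

\emph{The residual.} Consider the tilted functions
\[
  \bar F(w):=F(w)+F^*(-\zeta^\star)+w^\top\zeta^\star,\qquad
  \bar G(\beta):=G(\beta)+G^*(X^\top\zeta^\star)-\beta^\top X^\top\zeta^\star .
\]
By (C1), they are nonnegative with zero sets $\cQ$ and $\cP$, and $\nabla F=-\zeta^\star$ on $\cQ$.
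By (C2), the polyhedra $\cP$ and $\cQ$ are nonempty and bounded.
Since $\Phi^\star=\Psi(\zeta^\star)$,
\[
  E(\beta)=\bar F(X\beta)+\bar G(\beta),\qquad\text{and hence}\qquad \cB^\star=\{v\in\cP:\ Xv\in\cQ\}.
\]
Put $\rho(\beta):=\max\{\dist(\beta,\cP),\dist(X\beta,\cQ)\}$.
Firm convexity on the compact sets $\cB$ and $X\cB$ gives $a>0$ with $a\rho^2\le E$ on $\cB$.
It therefore suffices to bound $\dist(\beta,\cB^\star)$, $\|\zeta(\beta)-\zeta^\star\|$ and $\Psi^\star-\Psi(\zeta(\beta))$ by constant multiples of $\rho(\beta)$.

\medskip\noindent\emph{The primal bound.} There is $H>0$ with
\begin{equation}\label{eq:vertex}
  \dist(v,\cB^\star)\le H\|Xv-w\|_1\qquad\forall(v,w)\in\cP\times\cQ .
\end{equation}
Indeed, the signs of the entries of $Xv-w$ cut $\cP\times\cQ$ into finitely many polytopes, on each of which $\|Xv-w\|_1$ is linear.
A large $H$ works at all of their vertices, because these are finite in number and $Xv=w$ implies $v\in\cB^\star$.
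The left side is convex, so the inequality extends from the vertices to each polytope.

Now let $v\in\cP$ and $w\in\cQ$ be nearest to $\beta$ and $X\beta$.
Then $\|Xv-w\|\le(1+\|X\|)\rho(\beta)$, so \eqref{eq:vertex} gives
\[
  \dist(\beta,\cB^\star)\le\|\beta-v\|+\dist(v,\cB^\star)\le\big(1+H\sqrt n\,(1+\|X\|)\big)\rho(\beta).
\]

\noindent\emph{The dual bounds.}
Let $\ell$ be a Lipschitz constant of $\nabla F$ on the compact set $X\cB\cup\cQ$.
By (C2), $\Psi$ has a Lipschitz constant $K>0$ on the compact set $\zeta(\cB)\cup\{\zeta^\star\}\subset\Omega$; only here do we need more of $\cB$ than compactness.
With the same $w$,
\[
  \frac{\Psi^\star-\Psi(\zeta(\beta))}{K}\le\|\zeta(\beta)-\zeta^\star\|=\|\nabla F(X\beta)-\nabla F(w)\|\le\ell\rho(\beta). \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:restart}}\label{app:restart}

Assumption~\ref{as:solver} and the first bound in \eqref{eq:bounds} give $E_{s+1}\le qE_s$, so $E_s\le q^sE_0\le q^s\Delta_0$.
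The third bound and $q\le1$ then give
\[
  \Delta_s\le E_s+C\sqrt{E_s}\le q^{s/2}\big(\Delta_0+C\sqrt{\Delta_0}\big)=\Gamma q^{s/2}\Delta_0 .
\]
In case (i), $\Gamma q^{s/2}\le\Gamma^{1-s}\eta^{-s}\le\eta^{-s}$ for $s\ge1$, and $s=0$ is trivial.
In case (ii), $\Gamma q^{s/2}\le\Gamma2^{-s}\eta^{-s}\le\eta^{-s}$.
In case (iii), \eqref{eq:kappa} gives $\Delta_{s+1}\le(1+\kappa/\sigma)E_{s+1}\le(1+\kappa/\sigma)qE_s\le\Delta_s/\eta$. \qed

\section{Proofs of the Complementary Results}

\subsection{Proof of Proposition~\ref{prop:doubling}}\label{app:doubling}

Let $T_s$ be the length of epoch $s$. As above, $E_s\le(2r(T_s)/\alpha)E_{s-1}$.
If $T$ were doubled infinitely often, these factors would tend to zero, and so $E_s=o(\eta^{-2s})$.
Then $\Delta_s\le E_s+C\sqrt{E_s}=o(\eta^{-s})$.
Since $\Delta_0>0$, no doubling would occur for large $s$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

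\emph{The problem.}
The constraints in \eqref{eq:persp} force $\|\beta\|_1\le3$.
For such $\beta\ne0$, Cauchy--Schwarz gives $\sum_j\beta_j^2/z_j\ge\|\beta\|_1^2$, with equality at the feasible point $z=|\beta|/\|\beta\|_1$.
Thus $G=\frac12\|\cdot\|_1^2$ on $\dom G=\{\|\beta\|_1\le3\}$, and $G^*(\mu)=\frac12\|\mu\|_\infty^2$ for $\|\mu\|_\infty\le3$.
For $\beta=(1,1)+d\ge0$ in $\dom G$,
\begin{equation}\label{eq:exE}
  \Phi(\beta)=\tfrac92+\tfrac12\big(d_1^2+4d_2^2+(d_1+d_2)^2\big),\qquad
  \mu:=X^\top\zeta(\beta)=(2-d_1,\,2-4d_2).
\end{equation}
By convexity, $\cB^\star=\{(1,1)\}$.
By (C1), $\Delta(\beta)=G(\beta)+G^*(\mu)-\mu^\top\beta$, so if also $\|\mu\|_\infty\le3$, then
\begin{equation}\label{eq:exgap}
  \Delta(\beta)=\tfrac12\big(\|\beta\|_1-\|\mu\|_\infty\big)^2+\sum_j\beta_j\big(\|\mu\|_\infty-\mu_j\big).
\end{equation}
This vanishes at $d=0$, so $\zeta^\star=(2,1)$ and $X^\top\zeta^\star=(2,2)$.

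\medskip\noindent\emph{The hypotheses.}
The loss is smooth and strongly convex, hence strictly and firmly convex, and $\cQ=\{(1,2)\}$.
The set $\dom G$ is compact with nonempty interior.
So neither function is finite and affine on a line, both conjugates are finite everywhere, and all Slater and interior conditions hold.
On $\dom G$ we have
\[
  \bar G(\beta)=\tfrac12(\|\beta\|_1-2)^2+2m,\qquad m:=\big\||\beta|-\beta\big\|_1\le6 .
\]
Hence $\cP=\{\beta\ge0:\beta_1+\beta_2=2\}$ is a segment.
Passing through the point $|\beta|$ gives $\dist(\beta,\cP)\le m+\big|\|\beta\|_1-2\big|$, so
$\dist^2(\beta,\cP)\le12m+2(\|\beta\|_1-2)^2\le6\bar G(\beta)$.
This is firm convexity of $G$ relative to $(2,2)$.
Finally, $L=4$, so PGD stays in $\cB$ and has the rate $r(t)=2/t$ from Table~\ref{tab}.

\medskip\noindent\emph{The iterates.}
A point $\beta^+=(1,1)+d^+>0$ with $\|\beta^+\|_1<3$ is the PGD step from $\beta$ exactly when $4(\beta^+-\beta)+\|\beta^+\|_1\mathbf 1=\mu$, that is, when
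\[
  4d^++(d_1^++d_2^+)\mathbf 1=(3d_1,0).
\]
The solution is $d^+=\frac{d_1}8(5,-1)$, and it meets both side conditions for $0<d_1\le\frac25$.
Starting from $d^0=\delta(4,1)$, induction gives $d^t=\tau_t(5,-1)$ for $t\ge1$.
So $E(\beta^t)=\frac{45}2\tau_t^2$ by \eqref{eq:exE}.

At $t=0$ we have $\|\beta\|_1=2+5\delta$ and $\mu=(2-4\delta)\mathbf 1$, so \eqref{eq:exgap} equals $\frac12(9\delta)^2$.
At $t\ge1$ we have $\|\beta\|_1=2+4\tau_t$ and $\mu=(2-5\tau_t,2+4\tau_t)$, so \eqref{eq:exgap} equals $9\tau_t(1+5\tau_t)$.
The last claim follows because $9\tau_t\ge\frac{81}2\delta^2$ is equivalent to $(5/8)^{t-1}\ge9\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:decay}}\label{app:decay}

Let $\zeta\in\cZ$ and $u:=\zeta-\zeta^\star$. By the definition of the conjugates,
\[
  \Psi^\star-\Psi(\zeta)=\sup_{v\in\R^p,\,w\in\R^n}\big\{u^\top(Xv-w)-\bar G(v)-\bar F(w)\big\}.
\]
Restricting the supremum to $\cP\times\cQ$ gives the lower bound in \eqref{eq:expansion}.
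By (C1) and (C2), the supremum is attained at some $v\in\partial G^*(X^\top\zeta)$ and $w\in\partial F^*(-\zeta)$, and these points lie in compact sets that depend only on $\cZ$.
Let $a$ be a firm convexity constant for both sets, and put $x:=\dist(v,\cP)$ and $y:=\dist(w,\cQ)$.
The supremum is then at most
\[
  \phi(u)+\|u\|\big(\|X\|x+y\big)-a(x^2+y^2)\le\phi(u)+\frac{\|X\|^2+1}{4a}\|u\|^2 ,
\]
which proves \eqref{eq:expansion}.

As $\Omega$ is open, \eqref{eq:expansion} shows that $-\phi$ is the directional derivative of $\Psi$ at $\zeta^\star$.
Condition (a) implies (b) because $\Psi\le\Psi^\star$.
Under (b), the gradient at the maximizer is zero, so $\phi\equiv0$, which is equivalent to (c).
Under (c), \eqref{eq:expansion} gives (a).

For the last assertion, multiply $(\beta_i^\star,z_i^\star)$ by $1+\tau/z_i^\star$ and $(\beta_j^\star,z_j^\star)$ by $1-\tau/z_j^\star$.
For small $|\tau|$, this preserves the constraints in \eqref{eq:persp} and changes its objective linearly in $\tau$.
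The new coefficient vector is $\beta^\star+\tau d$, where $d$ is supported on $\{i,j\}$ and $d_i=\beta_i^\star/z_i^\star\ne0$.
Since $\bar G(\beta^\star)=0$, there is a constant $c$ with $0\le\bar G(\beta^\star+\tau d)\le c\tau$ for small $\tau$ of either sign.
Hence $c=0$ and $\beta^\star+\tau d\in\cP$.
The two columns are independent, so $Xd\ne0$ and (c) fails. \qed

\end{document}
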